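# A Short Proof that Robust Network Coding Subgraph Construction Is coNP-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chang, Ho, and Effros showed that choosing a network coding subgraph under polyhedral uncertainty about link losses is coNP-hard, both for minimum cost and for maximum throughput. Their proof rests on a hardness theorem for robust network design. We give a proof of a few lines that starts directly from satisfiability. In the link formulation, the network consists of disjoint two-link paths and one direct link, and the uncertainty set has one inequality per clause. The same lemma settles the path formulation when the polyhedron of path success probabilities is specified through a polytope of link success probabilities, multiplied along each path. Some such implicit specification is needed: if the path polyhedron is listed explicitly, the path formulation is a linear program.**

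## I. Introduction

Network coding lets a connection use whatever capacity survives in a reserved subgraph, without fixing routes in advance. When loss rates are uncertain, choosing the subgraph is therefore a two-stage robust optimization problem in the sense of [2]. Chang, Ho, and Effros [1] formulated it in terms of links and in terms of paths. Their Theorems 1 and 2 state that, for polyhedral uncertainty sets, both formulations are coNP-hard under both the min-cost and the max-throughput objective.

In this paper, we give a shorter proof. The argument in [1] imports the coNP-hardness of single-source robust network design from Chekuri *et al.* [3], converts uncertain demands into uncertain losses, and makes a further reduction for the second objective. Our only imported result is that deciding satisfiability of a formula in conjunctive normal form is NP-complete [4].

Several hardness proofs for neighboring problems are known. Minoux proved NP-hardness of robust maximum flow in general graphs with capacities in a knapsack polytope [5], and of network design under polyhedral demand uncertainty [6]. Al-Najjar *et al.* obtained inapproximability of multicommodity robust network design from a gap version of 3-SAT [7]. Their basic gadget has an uncertain variable for each literal and a parallel path for each clause. For general two-stage linear programs, Guslitser gave a reduction from the partition problem [8], and Subramanyam *et al.* gave one from zero-one feasibility [9]; see Poss *et al.* [10] for a recent classification. Matsui proved that minimizing a product of two positive variables over a polyhedron is NP-hard [11].

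The idea behind our proof is an old one: zero-one feasibility can be tested by minimizing a concave penalty over a polytope. It goes back to Raghavachari [12] and also underlies [8], [9]. Our contribution is to observe that the maximum flow through disjoint two-link paths is already such a penalty. We put the variables in the network and the clauses in the uncertainty set, and a single rounding step completes the proof. Both objectives are then handled by one network. We also supply a separate argument for the path formulation, to which the reduction of [1] does not carry over. That argument requires the implicit description of the uncertainty set given in Section II.

Section II defines the problems. Section III treats the link formulation, Section IV treats the path formulation, and Section V concludes.

## II. Network Model and Problem Formulation

We are given a directed graph $\mathcal G=(\mathcal N,\mathcal E)$ with source $s$ and sink $t$. Each link $l$ has a capacity $cap(l)$ and a cost $c(l)$. The vector $\tilde{\mathbf w}$ of link success probabilities lies in a nonempty polytope $\tilde W\subseteq[0,1]^{\mathcal E}$, given by rational linear inequalities. A subgraph $\mathbf k$ is chosen before the probabilities are revealed, and the flow is chosen afterwards. We write $T(\mathbf k)$ for the throughput that $\mathbf k$ guarantees.

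- **Link formulation.** A subgraph satisfies $0\le k(l)\le cap(l)$ and costs $\sum_l c(l)k(l)$. Its guaranteed throughput is
$$
T(\mathbf k)=\min_{\tilde{\mathbf w}\in\tilde W}\ \big(\text{maximum $s$–$t$ flow under the link bounds } k(l)\tilde w(l)\big). \tag{1}
$$

- **Path formulation.** Let $\mathcal P$ be the set of simple $s$–$t$ paths, and let $W$ be a polytope of path success probabilities. A subgraph assigns $k_p\ge0$ to each $p\in\mathcal P$, subject to $\sum_{p\ni l}k_p\le cap(l)$. It costs $\sum_p c_pk_p$, where $c_p=\sum_{l\in p}c(l)$. Path $p$ can carry any flow $h_p\le k_pw_p$, so
$$
T(\mathbf k)=\min_{\mathbf w\in W}\ \sum_{p\in\mathcal P}k_pw_p. \tag{2}
$$

Given a demand $D$ or a budget $bgt$, the two problems are
$$
\min_{\mathbf k}\ \mathrm{cost}(\mathbf k)\quad s.t.\quad T(\mathbf k)\ge D, \tag{3}
$$
$$
\max_{\mathbf k}\ T(\mathbf k)\quad s.t.\quad \mathrm{cost}(\mathbf k)\le bgt. \tag{4}
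$$
In the numbering of [1], these are problems (2) and (6) in the link formulation, and problems (1) and (5) in the path formulation.

We call such a problem coNP-hard if deciding whether its optimum is at least as good as a given threshold is coNP-hard under polynomial-time many-one reductions. In our instances, any optimal subgraph also reveals the answer, so finding one is hard as well.

It remains to say how $W$ is presented, which [1] leaves unstated. Suppose that it is listed as $W=\{\mathbf w:A\mathbf w\ge\mathbf b\}$, with one column per path. Then duality turns (2) into
$$
T(\mathbf k)=\max\{\mathbf b^T\mathbf y: A^T\mathbf y=\mathbf k,\ \mathbf y\ge0\},
$$
so (3) and (4) are linear programs of polynomial size, as in [1, Section IV]. Under that reading, the hardness statement for paths is false unless P = NP.

We therefore do as the proofs in [1] do: the input contains the link polytope $\tilde W$, and $W$ is the set that it induces on paths. In [1], each path has at most one lossy link. For paths with several, we use the usual product rule for independent losses:
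$$
W=\Big\{\Big(\prod_{l\in p}\tilde w(l)\Big)_{p\in\mathcal P}:\ \tilde{\mathbf w}\in\tilde W\Big\}. \tag{5}
$$
We admit only instances in which this set is a polytope.

## III. Hardness of the Link Formulation

### A. Construction

Let $\varphi$ be a formula in conjunctive normal form on variables $z_1,\dots,z_r$, with $r\ge1$. Each clause is a nonempty subset of the set of literals $L=\{z_1,\bar z_1,\dots,z_r,\bar z_r\}$. Define
$$
Q=\Big\{\mathbf x\in[0,1]^L:\ \sum_{a\in C}x(a)\ge1\ \text{ for every clause } C\Big\},
\qquad
\mu(\mathbf x)=\sum_{i=1}^r\min\{x(z_i),x(\bar z_i)\}.
$$
The polytope $Q$ is nonempty, since it contains the all-ones vector.

**Lemma 1.** *If $\varphi$ is satisfiable, then some $\mathbf x\in Q$ has $\{x(z_i),x(\bar z_i)\}=\{0,1\}$ for all $i$. Otherwise, $\mu(\mathbf x)\ge1$ for all $\mathbf x\in Q$.*

*Proof:* Given a satisfying assignment, put $x(a)=1$ on the true literals and $x(a)=0$ on the false ones.

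Now let $\varphi$ be unsatisfiable and let $\mathbf x\in Q$. In each pair $z_i,\bar z_i$, declare false the literal with the smaller value of $x$, breaking ties arbitrarily. Under this assignment, some clause $C$ contains only false literals. Hence
$$
\mu(\mathbf x)=\sum_{a\text{ false}}x(a)\ \ge\ \sum_{a\in C}x(a)\ \ge\ 1. \qquad ■
$$

The network has a two-link path for each variable, with links named after the two literals, and one direct link $e$:
$$
s\xrightarrow{\ z_i\ }v_i\xrightarrow{\ \bar z_i\ }t\quad(i=1,\dots,r),\qquad\qquad s\xrightarrow{\ e\ }t .
$$
All capacities are 1. Each literal link costs 1, and $e$ costs $M=4r$. The success probabilities of the literal links range over $Q$, and $e$ is lossless, so $\tilde W=Q\times\{1\}$. This instance can be built in polynomial time.

Since the paths are disjoint,
$$
T(\mathbf k)=k(e)+\min_{\mathbf x\in Q}\ \sum_{i=1}^r\min\{k(z_i)x(z_i),\ k(\bar z_i)x(\bar z_i)\}.
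$$
Lemma 1 now gives two facts.

- **(S)** If $\varphi$ is satisfiable, one scenario cuts every two-link path. Thus $T(\mathbf k)=k(e)$ for every $\mathbf k$.
- **(U)** If $\varphi$ is unsatisfiable, the subgraph with $k=1$ on the literal links and $k(e)=0$ costs $2r$ and has $T(\mathbf k)=\min_Q\mu\ge1$.

### B. Min-Cost Criterion

**Theorem 1.** *In the link formulation, problem (3) is coNP-hard for polyhedral $\tilde W$. This holds even for feasible instances on series-parallel networks with unit capacities.*

*Proof:* Take $D=1$, which $e$ alone can supply. If $\varphi$ is satisfiable, (S) forces $k(e)=1$, so the unique optimum uses only $e$ and costs $M$. If $\varphi$ is unsatisfiable, (U) gives an optimal cost of at most $2r<M$, which $e$ alone cannot achieve. Thus the optimal cost is at most $2r$ exactly when $\varphi$ is unsatisfiable, and exactly then does an optimal subgraph use a literal link. ■

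### C. Max-Throughput Criterion

**Theorem 2.** *In the link formulation, problem (4) is coNP-hard for polyhedral $\tilde W$, even on series-parallel networks with unit capacities.*

*Proof:* Take $bgt=2r$. If $\varphi$ is satisfiable, (S) shows that the unique optimum spends the whole budget on $e$ and has throughput $2r/M<1$. If $\varphi$ is unsatisfiable, (U) gives an optimal throughput of at least 1, which $e$ alone cannot achieve within the budget. Thus the optimal throughput is at least 1 exactly when $\varphi$ is unsatisfiable, and exactly then does an optimal subgraph use a literal link. ■

All numbers in these instances are integers of magnitude at most $4r$, so the hardness is strong. Moreover, both proofs work for any $M>2r$, and they separate the two cases by a factor of at least $M/(2r)$. Hence, unless P = NP, neither optimal value can be approximated in polynomial time within any constant factor.

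## IV. Hardness of the Path Formulation

In [1], the link reduction is also applied to the path formulation, but the resulting min-cost instances are easy. There the links entering $t$ have unit capacity and success probabilities that sum to the demand 1, and all other links are lossless and uncapacitated. A path subgraph is then feasible exactly when it saturates each link into $t$ whose success probability can be positive. With additive path costs, shortest paths do this optimally.

We instead apply Lemma 1 again, with the literal links placed in series.

**Theorem 3.** *In the path formulation, problems (3) and (4) are coNP-hard for polyhedral $W$ specified by a link polytope as in (5). This holds even for feasible instances with only two $s$–$t$ paths.*

*Proof:* Add the clauses $\{z_i,\bar z_i\}$ to $\varphi$. This does not affect satisfiability, and it ensures that $x(z_i)+x(\bar z_i)\ge1$ on $Q$.

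Join $s$ to $t$ by a path $p$ with one link for each literal $a$. That link has cost 1 and success probability $(1+x(a))/2$, where $\mathbf x$ ranges over $Q$. Add a direct link $e$ with cost $2r$ and fixed success probability $\theta=\frac98\,2^{-r}$. All capacities are 1. The link uncertainty set is an affine copy of $Q$, and the instance can be built in polynomial time.

The success probability of $p$ is
$$
w_p(\mathbf x)=\prod_{a\in L}\frac{1+x(a)}2 .
$$
Let $q$ be its minimum over $Q$. Since $w_p$ is continuous, and $Q$ is compact, connected, and contains the all-ones vector, we have $W=[q,1]\times\{\theta\}$. This is a polytope.

If $\varphi$ is satisfiable, the zero-one vector of Lemma 1 gives $q\le2^{-r}<\theta$.

Suppose that $\varphi$ is unsatisfiable, and let $\mathbf x\in Q$. Put $u=x(z_i)$, $v=x(\bar z_i)$, and $m_i=\min\{u,v\}$. From $u+v\ge1$ we get $\max\{u,v\}\ge\frac12$, and so
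$$
\frac{1+u}2\cdot\frac{1+v}2\ \ge\ \frac{2+uv}4\ \ge\ \frac12\Big(1+\frac{m_i}4\Big).
$$
Multiplying over $i$ and applying Lemma 1 gives
$$
w_p(\mathbf x)\ \ge\ 2^{-r}\Big(1+\frac{\mu(\mathbf x)}4\Big)\ \ge\ \frac54\,2^{-r}.
$$
Thus $q\ge\frac{10}9\theta$.

A subgraph costs $2r(k_p+k_e)$ and has $T(\mathbf k)=qk_p+\theta k_e$. Take $D=\theta$ in (3) and $bgt=2r$ in (4), and let $\gamma=\max\{q,\theta\}$. The two paths cost the same, and the more reliable one can by itself meet the demand or absorb the budget. Each optimum therefore uses only that path, which is $p$ exactly when $\varphi$ is unsatisfiable. The optimal cost in (3) is $2r\theta/\gamma$, and the optimal throughput in (4) is $\gamma$.

These values are $2r$ and $\theta$ when $\varphi$ is satisfiable. Otherwise, they are at most $9r/5$ and at least $10\theta/9$, respectively. ■

The product rule is not essential. If links recode, it is natural to take $w_p=\min_{l\in p}\tilde w(l)$ instead. Facts (S) and (U) then hold for path subgraphs of the network in Section III, and the proofs of Theorems 1 and 2 apply unchanged. The induced set is now a finite union of polytopes. Replacing it by its convex hull makes it a polytope and does not change (2).

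## V. Conclusions and Future Work

We have derived the coNP-hardness of robust subgraph construction, for both objectives, from one rounding lemma for satisfiability. The link formulation is hard already on disjoint paths of length at most two. For the path formulation, the complexity depends on how the uncertainty set is presented. Table I summarizes the results.

**TABLE I. Complexity for Both Objectives**

| Formulation | Uncertainty set in the input | Complexity |
|---|---|---|
| Link | Inequalities on link probabilities | Strongly coNP-hard (Theorems 1, 2) |
| Path | Polytope induced by link inequalities, as in (5) | coNP-hard (Theorem 3) |
| Path | Inequalities with one column per path | P (Section II; cf. [1]) |

Our polytopes have one inequality per clause. A natural next step is to determine which combinations of restricted networks and simpler uncertainty sets make the link formulation tractable. The polynomial algorithm of [5] for robust maximum flow in planar graphs under a knapsack constraint is a possible starting point.

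## References

[1] C. S. Chang, T. Ho, and M. Effros, "On robust network coding subgraph construction under uncertainty," in *Proc. 42nd Asilomar Conference on Signals, Systems and Computers*, 2008.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Mathematical Programming*, vol. 99, no. 2, pp. 351–376, 2004.

[3] C. Chekuri, G. Oriolo, M. G. Scutellà, and F. B. Shepherd, "Hardness of robust network design," *Networks*, vol. 50, no. 1, pp. 50–54, 2007.

[4] S. A. Cook, "The complexity of theorem-proving procedures," in *Proc. 3rd ACM Symposium on Theory of Computing*, 1971, pp. 151–158.

[5] M. Minoux, "On robust maximum flow with polyhedral uncertainty sets," *Optimization Letters*, vol. 3, 2009.

[6] M. Minoux, "Robust network optimization under polyhedral demand uncertainty is NP-hard," *Discrete Applied Mathematics*, vol. 158, 2010.

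[7] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay, "On the approximability of robust network design," *Theoretical Computer Science*, vol. 860, 2021. arXiv:2009.12291.

[8] E. Guslitser, "Uncertainty-immunized solutions in linear programming," Master's thesis, Technion, 2002.

[9] A. Subramanyam, C. E. Gounaris, and W. Wiesemann, "K-adaptability in two-stage mixed-integer robust optimization," arXiv:1706.07097, 2017.

[10] M. Poss, J. Kurtz, M. Goerigk, and D. Henke, "The complexity landscape of robust (integer) linear programming," arXiv:2608.21574, 2026.

[11] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, 1996.

[12] M. Raghavachari, "On connections between zero-one integer programming and concave programming under linear constraints," *Operations Research*, vol. 17, no. 4, pp. 680–684, 1969.
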